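\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\RR{\mathbb{R}}
\newcommand*\MM{\mathcal{M}}
\newcommand*\Cont{\mathcal{C}}
\newcommand*\dd{\mathrm{d}}
\newcommand*\Kt{\widetilde K}
\newcommand{\scl}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[A short convergence proof for ML-EM]{A short convergence proof for the ML-EM algorithm in emission tomography with known movement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Positron Emission Tomography (PET) with known movement, the Maximum Likelihood Expectation Maximisation (ML-EM) algorithm acts on nonnegative measures.
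A theorem of Pouchol and Verdier states that, in the low-noise regime, the likelihood converges to its optimal value and the cluster points of the iterates have maximal support.
We give a short, self-contained proof.
The arithmetic--geometric mean inequality bounds each iterate from below by a member of a finite-dimensional exponential family, and conservation of mass keeps the exponents bounded.
Both conclusions are read off from this bound.
The argument needs neither the Kullback--Leibler divergence nor the monotonicity of the algorithm, and it dispenses with the assumptions of absolute continuity.
\end{abstract}

\maketitle

\section{Introduction}

Positron Emission Tomography (PET) recovers the distribution $\mu$ of a radiotracer from finitely many photon detections.
Under the usual Poisson model, one minimises a negative log-likelihood $\ell(\mu)$ over $\mu \geq 0$.
The standard method is the ML-EM algorithm of Shepp and Vardi~\cite{SV}, each step of which multiplies the current image by a nonnegative function.

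For images made of finitely many voxels, the convergence theory goes back to~\cite{Cover, CT, VSK}.
Shorter proofs were found by Iusem~\cite{Iusem} and by Zhao~\cite{Zhao}.
Both rest on the decrease of the Kullback--Leibler divergence between a minimiser and the current iterate.

Images that are measures were studied by Mair, Rao and Anderson~\cite{MRA}, and then by Pouchol and Verdier, first for a static object~\cite{PVstatic} and next for a moving one~\cite{PV}.
The main result of the last paper, \cite[Theorem~3.6]{PV}, assumes that $\ell$ has an absolutely continuous minimiser with the largest possible support.
It asserts that $\ell$ tends to its minimum along the iterates, and that every cluster point has this same support.
The first assertion has counterparts in the estimation of mixtures~\cite{CMW}.
The second says that the reconstruction does not collapse onto a smaller set.

The proof in~\cite{PV} uses a surrogate function, the monotonicity of $\ell$, a fixed point property of cluster points, the decrease of the divergence, and its weak-$\ast$ lower semicontinuity~\cite{Posner}.
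The shortest alternative we know of in the literature is to transpose Zhao's argument to measures.
This avoids the first three ingredients, but leaves two tasks which are trivial for voxels.
One must carry the bound on the divergence over to weak-$\ast$ limits.
One must also construct a minimiser whose divergence from the first iterate is finite, since absolute continuity does not ensure this (see \S\ref{sec:divergence}).

\subsection*{Contributions}
Our proof requires neither of these tasks, and quotes no result on ML-EM, divergences or moment problems.
\begin{itemize}
\item We obtain both assertions of~\cite[Theorem~3.6]{PV}, under weaker hypotheses, from a single estimate $\mu_k \geq e^{h_k} \mu_1$ in which the functions $h_k$ are uniformly bounded (Theorem~\ref{thm:main}).
\item As a by-product, we show that the whole sequence of iterates converges in total variation (Corollary~\ref{cor:iterates}).
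\end{itemize}

The two tools we use are known.
The concavity inequality, with weights taken from a minimiser, is the one in the proof of~\cite[Lemma~3]{Zhao}, where it is integrated against the minimiser straight away.
The bound on the exponents is the classical coercivity argument for exponential families and maximum entropy problems, see for instance~\cite{BN, BL}.
We also mention that Gupta and Mukherjee~\cite{GM} exploit the fact that the continuous-time analogue of the algorithm stays in an exponential family.
What seems to be new is to keep the concavity inequality pointwise, so that the discrete iterates \emph{dominate} members of such a family, and to apply coercivity to these.

\subsection*{Outline of the paper}
In \S\ref{sec2}, we recall the maximum likelihood problem and prove the one optimality condition we need.
The algorithm and the convergence proof are the subject of \S\ref{sec3}.
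We close in \S\ref{sec4} with comments on divergence-based proofs and on the hypotheses.

\section{Maximum likelihood function}
\label{sec2}

\subsection{Notations}
Let $K \subset \RR^p$ be compact.
We write $\Cont(K)$ for the continuous functions on $K$, $\MM_+$ for the finite nonnegative Borel measures on $K$, and $\scl{\mu}{g} := \int_K g \, \dd\mu$.
Open sets and supports are relative to $K$.
For $s \in \RR$, we set $s^+ := \max(s,0)$ and $s^- := \max(-s,0)$.
We shall often use that a continuous function $g \geq 0$ with $\scl{\mu}{g} = 0$ vanishes on $\supp(\mu)$.

\subsection{Modelling}
In the model of~\cite{PV}, detector $i$ has a response function $a_i$, and known operators $\mathcal W_t$, $t \in [0,1]$, describe the movement.
The overall sensitivity is $f = \sum_i \int_0^1 \mathcal W_t^\ast a_i \, \dd t$.
A detection by detector $i$ at time $t$ gives a function $\gamma = \mathcal W_t^\ast a_i$, and the $n$ detections form a family $\Gamma$, counted with repetitions.
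From that framework we retain only that
\[
  f \in \Cont(K), \quad f > 0, \qquad \text{and} \qquad \gamma \in \Cont(K), \quad \gamma \geq 0 \quad \text{for } \gamma \in \Gamma .
\]
We take $n \geq 1$, the case $n = 0$ being trivial.
The function to be minimised over $\MM_+$ is
\[
  \ell(\mu) := \scl{\mu}{f} - \sum_{\gamma \in \Gamma} \log \scl{\mu}{\gamma} .
\]
It is finite on the set $\dom(\ell)$ of measures with $\scl{\mu}{\gamma} > 0$ for all $\gamma \in \Gamma$, and equals $+\infty$ elsewhere.

\subsection{Optimality condition}
A minimiser provides a partition of unity on its support.
This is the usual first-order condition.

\begin{lemma}
\label{lem:weights}
Let $\mu^\star \in \dom(\ell)$ minimise $\ell$, and define
\[
  w_\gamma := \frac{\gamma}{f \, \scl{\mu^\star}{\gamma}}, \qquad \text{so that} \qquad \scl{\mu^\star}{f w_\gamma} = 1 .
\]
Then $\sum_{\gamma \in \Gamma} w_\gamma = 1$ on $\supp(\mu^\star)$, and consequently $\scl{\mu^\star}{f} = n$.
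\end{lemma}

\begin{proof}
Let $g := 1 - \sum_{\gamma} w_\gamma$.
The measure $(1+sg)\mu^\star$ lies in $\dom(\ell)$ for small $|s|$, so
\[
  0 = \frac{\dd}{\dd s}\Big|_{s=0} \ell\big((1+sg)\mu^\star\big)
    = \scl{\mu^\star}{fg} - \sum_{\gamma \in \Gamma} \scl{\mu^\star}{f w_\gamma g}
    = \scl{\mu^\star}{f g^2} .
\]
Hence $g = 0$ on $\supp(\mu^\star)$.
\end{proof}

\section{ML-EM algorithm}
\label{sec3}

\subsection{Definition and well-posedness}
Starting from $\mu_0 \in \dom(\ell)$, the algorithm reads
\begin{equation}
\label{eq:mlem}
  \mu_{k+1} = T_k \, \mu_k, \qquad T_k := \frac{1}{f} \sum_{\gamma \in \Gamma} \frac{\gamma}{\scl{\mu_k}{\gamma}} .
\end{equation}
The function $T_k$ is positive exactly on the open set $\Omega := \bigcup_{\gamma} \{\gamma > 0\}$, whose closure is
\[
  \Kt := \bigcup_{\gamma \in \Gamma} \supp(\gamma) .
\]
In particular $\scl{\mu_k}{\gamma} > 0$ implies $\scl{\mu_{k+1}}{\gamma} > 0$, and the iterates remain in $\dom(\ell)$.
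It is immediate from~\eqref{eq:mlem} that
\begin{equation}
\label{eq:mass}
  \scl{\mu_k}{f} = n \qquad \text{and} \qquad \supp(\mu_k) \subset \Kt \qquad \text{for } k \geq 1 .
\end{equation}
If $\supp(\mu_0) \supset \Kt$, then the support of $\mu_1 = T_0 \mu_0$ contains $\Omega$, and thus $\supp(\mu_1) = \Kt$.

\subsection{Convergence}

\begin{theorem}
\label{thm:main}
Suppose that $\ell$ has a minimiser $\mu^\star$ with $\supp(\mu^\star) = \Kt$, and let $\mu_0 \in \dom(\ell)$ satisfy $\supp(\mu_0) \supset \Kt$.
Then there is $\varepsilon > 0$ such that
\[
  \sum_{k \geq 1} \big( \ell(\mu_k) - \ell(\mu^\star) \big) < +\infty
  \qquad \text{and} \qquad
  \mu_k \geq \varepsilon \mu_1 \quad \text{for all } k \geq 1 .
\]
In particular $\ell(\mu_k) \to \min_{\MM_+} \ell$, and every weak-$\ast$ cluster point $\bar\mu$ of the iterates has $\supp(\bar\mu) = \Kt$.
\end{theorem}

\begin{remark}
This contains~\cite[Theorem~3.6]{PV}, whose conclusion is the last sentence above.
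There, $\mu^\star$ is assumed absolutely continuous with support $\Kt$, and $\mu_0 \in \dom(\ell)$ is assumed to have a continuous positive density on $K$.
Then $\mu^\star \ll \mu_0$, so that $\Kt = \supp(\mu^\star) \subset \supp(\mu_0)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The measures $\mu^\star$ and $\mu_k$, $k \geq 1$, are carried by $\Kt$, and we restrict all functions to this set.
Let $V \subset \Cont(\Kt)$ be the span of the $n$ weights $w_\gamma$ of Lemma~\ref{lem:weights}, with the supremum norm.

\begin{enumerate}
\item \emph{An exponential lower bound.}
For $k \geq 1$, set $r_{k,\gamma} := \scl{\mu^\star}{\gamma} / \scl{\mu_k}{\gamma}$.
The weights sum to one, so the arithmetic--geometric mean inequality gives
\begin{equation}
\label{eq:amgm}
  T_k = \sum_{\gamma \in \Gamma} w_\gamma \, r_{k,\gamma} \geq \exp\Big( \sum_{\gamma \in \Gamma} w_\gamma \log r_{k,\gamma} \Big) .
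\end{equation}
Multiplying these inequalities, we find
\begin{equation}
\label{eq:lower}
  \mu_k \geq e^{h_k} \mu_1, \qquad \text{where} \quad h_k := \sum_{j=1}^{k-1} \sum_{\gamma \in \Gamma} w_\gamma \log r_{j,\gamma} \in V .
\end{equation}
Since $\scl{\mu^\star}{f w_\gamma} = 1$ and $\scl{\mu_j}{f} = n = \scl{\mu^\star}{f}$, we also have
\begin{equation}
\label{eq:gap}
  \scl{\mu^\star}{f h_k} = \sum_{j=1}^{k-1} \sum_{\gamma \in \Gamma} \log r_{j,\gamma}
  = \sum_{j=1}^{k-1} \big( \ell(\mu_j) - \ell(\mu^\star) \big) \geq 0 .
\end{equation}

\item \emph{The exponents are bounded.}
Consider the continuous, positively homogeneous function
\[
  N(h) := \scl{\mu_1}{f h^+} + \scl{\mu^\star}{f h}^-, \qquad h \in V .
\]
It vanishes only at $h = 0$, because $\mu_1$ and $\mu^\star$ both have support $\Kt$: if the first term is zero then $h \leq 0$, and if the second is zero too then $h = 0$.
As $V$ is finite-dimensional, $N$ has a minimum $\delta > 0$ on the unit sphere.
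Using in turn \eqref{eq:gap}, the inequality $s^+ \leq e^s$, \eqref{eq:lower} and~\eqref{eq:mass}, we obtain
\[
  \delta \, \|h_k\|_\infty \leq N(h_k) = \scl{\mu_1}{f h_k^+} \leq \scl{\mu_1}{f e^{h_k}} \leq \scl{\mu_k}{f} = n .
\]

\item \emph{Conclusion.}
The partial sums in~\eqref{eq:gap} are at most $n^2/\delta$, so the series, whose terms are nonnegative, converges.
By~\eqref{eq:lower}, $\mu_k \geq e^{-n/\delta} \mu_1$.
This inequality and the inclusion $\supp(\mu_k) \subset \Kt$ both pass to a weak-$\ast$ cluster point $\bar\mu$, whence $\Kt = \supp(\mu_1) \subset \supp(\bar\mu) \subset \Kt$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Convergence of the iterates}
The proof of the theorem is complete.
One can go further by keeping track of what is lost in~\eqref{eq:amgm}.

\begin{corollary}
\label{cor:iterates}
Under the hypotheses of Theorem~\ref{thm:main}, the densities $T_1 \cdots T_{k-1}$ of $\mu_k$ with respect to $\mu_1$ converge uniformly on $\Kt$ to a positive continuous function.
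In particular, $\mu_k$ converges in total variation to a minimiser of $\ell$.
\end{corollary}

\begin{proof}
We keep the notations above, and set $\psi(s) := s - 1 - \log s \geq 0$.
For $k \geq 1$ we have $\sum_\gamma 1/r_{k,\gamma} = \sum_\gamma \scl{\mu_k}{f w_\gamma} = n$, and therefore
\[
  \ell(\mu_k) - \ell(\mu^\star) = \sum_{\gamma \in \Gamma} \psi(1/r_{k,\gamma}) .
\]
This is summable in $k$.
Hence $r_{k,\gamma} \to 1$, and $\sum_k \psi(r_{k,\gamma}) < +\infty$ because $\psi(s) \sim \psi(1/s)$ as $s \to 1$.
By~\eqref{eq:amgm} and $\log T_k \leq T_k - 1$,
\[
  0 \leq u_k := \log T_k - \sum_{\gamma \in \Gamma} w_\gamma \log r_{k,\gamma} \leq \sum_{\gamma \in \Gamma} w_\gamma \, \psi(r_{k,\gamma}) .
\]
Thus $\sum_{k \geq 1} u_k$ converges uniformly to some $u \in \Cont(\Kt)$.
Since $T_1 \cdots T_{k-1} = \exp(h_k + u_1 + \dots + u_{k-1})$, it remains to show that the bounded sequence $(h_k)$ has only one cluster point in $V$.

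As $r_{k,\gamma} \to 1$, any cluster point $h$ satisfies $\scl{\mu_1}{\gamma e^{h+u}} = \scl{\mu^\star}{\gamma}$ for all $\gamma \in \Gamma$.
If $h'$ is another one, then $f(h-h')$ is a linear combination of the functions $\gamma$, so that
\[
  \scl{\mu_1}{f e^{u} (h - h')(e^{h} - e^{h'})} = 0 .
\]
The integrand is nonnegative and vanishes only where $h = h'$.
Hence $h = h'$ on $\supp(\mu_1) = \Kt$.
\end{proof}

\section{Discussion and perspectives}
\label{sec4}

\subsection{Relation to proofs based on the divergence}
\label{sec:divergence}
The proof in~\cite{PV} starts from the finiteness of the Kullback--Leibler divergence $D(f\mu^\star \| f\mu_1)$, for the minimiser given by the hypothesis.
This can fail.
Take $K = [0, 1/e]$, $n = 1$, $f = \gamma = 1$, and let $\mu_0$ be the Lebesgue measure.
Every probability measure is then a minimiser, including the measure $\mu^\star$ with density $1/(x \log^2 x)$, for which the substitution $x = e^{-s}$ gives
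\[
  D(\mu^\star \| \mu_1) = \int_1^{\infty} \frac{s - 2\log s - 1}{s^2} \, \dd s = +\infty .
\]
That argument therefore has to begin by choosing a better minimiser.
In~\cite{PVstatic}, one is supplied by a theorem of Georgiou~\cite{Georgiou} on the moment problem.
Here no choice is needed, because $\mu^\star$ is only ever integrated against continuous functions.

\subsection{Role of the assumptions}
The assumption on $\mu^\star$ in Theorem~\ref{thm:main} is necessary.
Indeed, cluster points exist by~\eqref{eq:mass}, and if the conclusion holds, each of them is a minimiser with support $\Kt$.

The finiteness of the number of detections is what makes step~(2) work, through the compactness of the unit sphere of $V$.
For the same reason, the constant $\delta$ is not explicit.
A lower bound on $\delta$ in terms of the scanner geometry, the movement and the data would make both estimates of Theorem~\ref{thm:main} quantitative.

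\end{document}
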